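# Coercivity Functions for the Generalized Ky Fan Inequality Cannot Be Assumed Analytic or Computable

Claude

*Autonomous unpublished manuscript*

**Abstract**

The existence theorem of Castellani and Giuli (J Optim Theory Appl, 2021) for a generalized Ky Fan inequality requires an auxiliary quasiconvex coercivity function. We examine how far the choice of this function can be restricted. For semialgebraic data with rational coefficients, its existence is a $\Sigma^1_1$-complete property, although solvability is decidable. The lower bound holds for continuous bifunctions on $\mathbb R^8\times\mathbb R^8$ which are convex in the second variable and have exactly two equilibria. One such problem has a smooth strongly convex coercivity function, but no computable or even hyperarithmetical one. An explicit planar variational inequality has a smooth convex coercivity function, but no real-analytic or semialgebraic one. In both examples the relevant level set must pass through a solution. When it does not, a convex polynomial suffices under a slightly stronger semicontinuity assumption.

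**Keywords** Ky Fan minimax inequality · Coercivity condition · Semialgebraic data · Analytical hierarchy

**Mathematics Subject Classification** 47J20 · 49J40 · 90C33 · 03D35

## 1 Introduction

The minimax inequality of Ky Fan [9] provides equilibria on compact convex sets. On unbounded sets, compactness is usually replaced by a coercivity condition. Konnov and Dyabilkin [12] gave one for nonmonotone problems in terms of an auxiliary convex function, and conditions for moving constraint sets followed in [6, 8]. Castellani and Giuli [7] treated the general format of Joly and Mosco [11]. They allow any continuous quasiconvex function $\mu$, and they test a weak inequality on a single level set of $\mu$.

It would be a substantial improvement of their theorem to confine $\mu$ to a manageable class, or to replace its existence by an equivalent test on the data. Obstacles of this kind are known for neighboring questions. Testing coercivity of a quartic polynomial is NP-hard [1], and a stable polynomial vector field may have no analytic Lyapunov function [3]. Lyapunov stability of polynomial vector fields [13] and the existence of polyhedral invariants [14, 15] are undecidable. All these decision problems, however, belong to the arithmetical hierarchy.

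We show that the condition in [7] lies outside that hierarchy. For semialgebraic data with rational coefficients it is $\Sigma^1_1$-complete, and $\mu$ cannot be assumed hyperarithmetical, even for convex Ky Fan inequalities on $\mathbb R^8$. Already in the plane, $\mu$ cannot be assumed analytic. We also locate the cause: the weak inequality allows the level set to pass through a solution.

Three earlier ideas enter the construction: simulating machines by dynamical systems [16], placing their configurations on a strictly convex surface [14], and using trapping domains of cone fields [5]. The source of hardness is the recurrence problem for counter machines [2, 10].

## 2 The Problem and the Notation

Let $C\subseteq\mathbb R^n$ be nonempty, closed and convex, let $f:C\times C\to\mathbb R$, and let $\varphi:C\times C\to(-\infty,+\infty]$. Suppose that $D(x)=\{y\in C:\varphi(x,y)<+\infty\}$ is never empty. The problem is to

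$$\text{find } x\in C \text{ such that } f(x,y)+\varphi(x,y)\ge\varphi(x,x)\ \text{ for all } y\in C. \tag{1}$$

Let $F(x)$ be the set of points $y\in C$ which violate this inequality. Put $\operatorname{fix}D=\{x:x\in D(x)\}$, and for $x\in\operatorname{fix}D$ put $\psi(x,y)=f(x,y)+\varphi(x,y)-\varphi(x,x)$. The *standing assumptions* are those of [7]:

- $\operatorname{fix}D$ is closed, and $D$ is lower semicontinuous with convex values;
- $\operatorname{co}F$ has no fixed point and is lower semicontinuous on $\operatorname{fix}D$;
- for $x\in\operatorname{fix}D$ we have $f(x,x)=0$, and $\psi(x,\cdot)$ is *sign preserving*: it is negative on the open segment $(y,y')$ whenever $\psi(x,y)=0>\psi(x,y')$.

**Theorem 1** ([7, Theorem 1]) *Let the standing assumptions hold. Let $\mu:\mathbb R^n\to\mathbb R$ be continuous and quasiconvex, let $r\in\mathbb R$, and put $W_r=\{\mu\le r\}$ and $L_r=\{\mu<r\}$. Problem (1) is solvable provided that*

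- (a) *$C\cap W_r$ is nonempty and bounded, and $D(x)$ meets $L_r$ for every $x\in C\cap W_r$;*
- (b) *whenever $x\in\operatorname{fix}D$ and $\mu(x)=r$, some $y\in D(x)\cap L_r$ satisfies $\psi(x,y)\le0$.*

In this case we call $(\mu,r)$ a *coercivity pair*, $\mu$ a *coercivity function*, and the problem *coercive*. A *certificate* is a bounded open convex set $L$ which meets $C$ and satisfies

- (a′) $D(x)$ meets $L$ for every $x\in C\cap\operatorname{cl}L$;
- (b′) for every $x\in\operatorname{fix}D\cap\partial L$, some $y\in D(x)\cap L$ satisfies $\psi(x,y)\le0$.

We call (1) a *convex Ky Fan inequality* if $\varphi\equiv0$ and $f$ is continuous, convex in $y$ and zero on the diagonal. Such a problem satisfies the standing assumptions, and its map $F$ is lower semicontinuous.

**Lemma 1** *A problem is coercive if and only if it has a certificate. More precisely, if $(\mu,r)$ is a coercivity pair and $B\supseteq C\cap W_r$ is an open ball, then $L=L_r\cap B$ is a certificate and $\mu=r$ on $C\cap\partial L$. For a convex Ky Fan inequality, the closure of every certificate contains a solution.*

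*Proof* We have $C\cap L=C\cap L_r$ and $C\cap\operatorname{cl}L\subseteq C\cap W_r\subseteq B$, which gives the second assertion. Conversely, the gauge of a certificate, centered at any of its points, forms a coercivity pair with $r=1$.

For the last assertion, Fan's inequality [9] gives $x\in C\cap\operatorname{cl}L$ with $f(x,\cdot)\ge0$ on $C\cap\operatorname{cl}L$. Some $y\in C\cap L$ satisfies $f(x,y)\le0$: take $y=x$ if $x\in L$, and use (b′) otherwise. Thus $y$ is a local, hence global, minimizer of $f(x,\cdot)$ on $C$, with value $0$. □

A problem is *semialgebraic* if its data are defined by first-order formulas over the ordered field $\mathbb R$ with rational coefficients. We identify the problem with an integer coding these formulas. By the Tarski–Seidenberg theorem [4], both solvability and the standing assumptions are then decidable.

We recall some notions from [17]. A set of integers is $\Sigma^1_1$ if it has the form $\{i:\exists\alpha\in\mathbb N^{\mathbb N}\ P(i,\alpha)\}$, where $P$ is arithmetical, that is, obtained from a computable relation by quantifying over integers. It is *$\Sigma^1_1$-hard* if every $\Sigma^1_1$ set is computably reducible to it, and *$\Sigma^1_1$-complete* if it has both properties. Complements of $\Sigma^1_1$ sets are called $\Pi^1_1$, and no $\Sigma^1_1$-hard set is $\Pi^1_1$.

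Sets which are both $\Sigma^1_1$ and $\Pi^1_1$ are *hyperarithmetical*. We call a continuous function $\mu$ hyperarithmetical if $\{(q,q')\in\mathbb Q^n\times\mathbb Q:\mu(q)<q'\}$ is so. Every computable function is hyperarithmetical. We use two known results.

- (K) If $P$ is arithmetical, then $\{i: P(i,\alpha)\text{ for some hyperarithmetical }\alpha\}$ is $\Pi^1_1$ (Kleene; see [17, Chap. III]).
- (R) The set of nondeterministic two-counter machines which have a *recurring run* is $\Sigma^1_1$-hard [2]. A recurring run is an infinite run which starts in state $0$ with empty counters and visits state $0$ infinitely often.

Throughout, $t_+=\max\{t,0\}$ and "smooth" means $C^\infty$.

## 3 The Main Result

Let $\mathcal E$ be the class of semialgebraic convex Ky Fan inequalities on $C=\mathbb R^8$ which have exactly two solutions.

**Theorem 2**

1. *The set of coercive semialgebraic problems (1) is $\Sigma^1_1$-complete. So is the set of coercive problems in $\mathcal E$.*
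2. *Some problem in $\mathcal E$ has a smooth strongly convex coercivity function, but no hyperarithmetical one.*

We first turn a question about paths into a question about coercivity. We then encode runs of a machine as paths.

### 3.1 From Paths to Ky Fan Inequalities

A *track* in $\mathbb R^m$ consists of an open set $X\ni0$ and a continuous function $H:\mathbb R^m\times\mathbb R^m\to\mathbb R$ with the following property. For every $w\in\mathbb R^m$, the function $H(w,\cdot)$ is sublinear, and the cone $\{v:H(w,v)<0\}$ is nonempty and contained in $\{v_1>0\}$.

An *escape path* is an unbounded $C^1$ curve $\gamma:[0,T)\to X$, where $T\le\infty$, such that $\gamma(0)=0$ and $H(\gamma,\gamma')<0$. It is *regular* if it is smooth, $T=\infty$ and $\gamma_1(t)=t$.

**Proposition 1** *Let $z=(0,\dots,0,1)\in\mathbb R^n$, where $n=m+1$. To every track in $\mathbb R^m$ there corresponds a convex Ky Fan inequality on $\mathbb R^n$, with solution set $\{z,-z\}$, such that:*

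1. *if $(\mu,r)$ is a coercivity pair, then $r=\mu(z)$ and there is an escape path;*
2. *if there is a regular escape path, then there is a smooth strongly convex coercivity function.*

*For a semialgebraic track, a formula defining $f$ can be computed from formulas defining $X$ and $H$.*

*Proof* Let $S$ be the unit sphere, and let $\pi:S\setminus\{z\}\to\mathbb R^m$ be the stereographic projection, so that $\pi(-z)=0$. For $x\ne0$ write $\omega=x/\|x\|$ and $d^\perp=d-\langle\omega,d\rangle\omega$. When $\omega\neq z$, put $\Pi(x)=\pi(\omega)$ and

$$\hat H(\omega,d)=\frac{H(\pi(\omega),\Pi'(\omega)d)}{1+\max_{\|v\|=1}|H(\pi(\omega),\Pi'(\omega)v)|}.$$

Then $\hat H(\omega,d)=\hat H(\omega,d^\perp)$ and $|\hat H(\omega,d)|\le\|d\|$. Consider the following functions of $x$:

$$s=\|x\|^2-1,\qquad \rho=x_1^2+\dots+x_m^2,\qquad \Psi=\rho+\tfrac12(x_n+1)^2,$$

$$\beta=\operatorname{dist}\big(\omega,S\setminus\pi^{-1}(X)\big),\qquad \kappa=\big|\min\{s,(\beta^2-s)_+\}\big|^{1/2},\qquad \lambda=\big((2s-\beta^2)_+\big)^{1/2}.$$

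Note that $\beta\le\|\omega-z\|$, and that $\beta>0$ at $\omega=-z$. Define

$$\begin{aligned}\Lambda(x,d)={}&(-2s-\rho)_+\langle\nabla\Psi(x),d\rangle+(-s)_+(s+\rho)_+\langle x,d\rangle\\&+(2s+\rho)_+\|\omega-z\|\max\big\{\hat H(\omega,d),\ \kappa\hat H(\omega,d)+\lambda\|d^\perp\|-\langle\omega,d\rangle\big\}\\&+(s-\beta^2)_+\big(\lambda\|d^\perp\|-\langle\omega,d\rangle\big).\end{aligned}\tag{2}$$

The third term is taken to be $0$ when $\omega=z$. The last two terms vanish for small $x\neq0$ and are taken to be $0$ at $x=0$. Thus $\Lambda$ is continuous, and it is sublinear in $d$. The required bifunction is

$$f(x,y)=\Lambda(x,y-x)+\|x-z\|^2\|y-x\|^2 .$$

Its definition is first order in $X$ and $H$, which gives the last assertion of the proposition.

*Step 1: the solutions.* We have $f(z,\cdot)=0$ and $f(-z,y)=4\|y+z\|^2$, so $\pm z$ are solutions. For $x\ne\pm z$ we find $d$ with $\Lambda(x,d)<0$. Then $f(x,x+\varepsilon d)<0$ for small $\varepsilon>0$, and $x$ is not a solution.

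- Case $2s+\rho\le0$. Here $s<0$ and $\Lambda(x,d)=\langle a\nabla\Psi(x)+bx,d\rangle$, where $a,b\ge0$ are the first two coefficients in (2). If $\rho>0$, then $a+b>0$, and the first $m$ coordinates of $a\nabla\Psi(x)+bx$ form the nonzero vector $(2a+b)(x_1,\dots,x_m)$. If $\rho=0$, then $b=0<a$ and $\nabla\Psi(x)\ne0$. So $\Lambda(x,\cdot)$ is a nonzero linear form.
- Case $2s+\rho>0$ and $\omega=z$. Here $s>0=\beta$, and $d=\omega$ works.
- Case $2s+\rho>0$ and $\omega\ne z$. Choose $v\perp\omega$ with $\hat H(\omega,v)<0$. Take $d=v$ if $s<0$, and $d=v+(\lambda\|v\|+1)\omega$ if $s\ge0$.

In Steps 2–4, let $(\mu,r)$ be a coercivity pair, $L=L_r$ and $K=\operatorname{cl}L$. Condition (b′) shows that $-z\notin\partial L$. Moreover,

$$\text{for each }x\in K\setminus\{\pm z\}\text{ there is } d \text{ with }\Lambda(x,d)<0\text{ and }x+d\in L. \tag{3}$$

Indeed, there is $d$ with $\Lambda(x,d)\le0$ and $x+d\in L$: take $d=0$ if $x\in L$, and use (b′) otherwise. It remains to add a small multiple of the vector found in Step 1.

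*Step 2: $s<\beta^2$ on $K\setminus\{0,z\}$.* Suppose not. Since $s-\beta^2$ vanishes at $z$, it attains a nonnegative maximum over $K\cap\{\|x\|\ge1\}$ at some $x\ne z$. Necessarily $x\ne-z$. At $x$ we have $\kappa=0$ and $\lambda\ge\beta$, and the first two terms of (2) vanish. Hence the vector in (3) satisfies $\langle\omega,d\rangle>\beta\|d^\perp\|$.

Pass from $x$ to $x+\varepsilon d\in K$. Then $s$ increases by $2\varepsilon\|x\|\langle\omega,d\rangle+o(\varepsilon)$. Since $\beta$ is $1$-Lipschitz in $\omega$, the increase of $\beta^2$ is at most $2\varepsilon\beta\|d^\perp\|/\|x\|+o(\varepsilon)$. This contradicts maximality.

*Step 3: $-z\in L$.* It suffices to show that $-z\in K$, and by Lemma 1 we may assume that $z\in K$. Let $x$ minimize $\Psi$ on $K$, so that $\langle\nabla\Psi(x),y-x\rangle\ge0$ for all $y\in K$. For $y=z$ this reads $s+\rho\le0$. Therefore only the first term of (2) survives at $x$, and (3) forces $x=\pm z$.

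If $x=z$, then $L\subseteq\{y_n>1\}$. At any point of $L$ we then have $0<\omega_n\le1$ and

$$s>\omega_n^{-2}-1\ge2(1-\omega_n)=\|\omega-z\|^2\ge\beta^2,$$

contrary to Step 2. Hence $x=-z$.

*Step 4: proof of assertion 1.* The conditions in (3) are open in $x$ and convex in $d$. A partition of unity gives an open set $O$, with $K\setminus\{\pm z\}\subseteq O\subseteq\mathbb R^n\setminus\{\pm z\}$, and a smooth vector field $V$ on $O$ such that $\Lambda(x,V(x))<0$ and $x+V(x)\in L$. Let $x(\tau)$, $0\le\tau<T$, be its maximal integral curve starting at a point $-(1+\varepsilon)z\in L$ with $\varepsilon>0$.

The curve cannot reach $\partial L$, where $V$ points strictly into $L$. Nor can it reach $S$, where (2) gives $\langle x,V(x)\rangle>0$. By Step 2, $0<s<\beta^2$ along the curve. In particular, $\gamma(\tau)=\Pi(x(\tau))$ is defined and lies in $X$. Wherever $0\le s<\beta^2$, only the third term of (2) survives, and so $\hat H(\omega,V)<0$. Thus $H(\gamma,\gamma')<0$, and $\gamma(0)=0$.

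Suppose that $\gamma$ is bounded. Fix $\tau_0\in(0,T)$, and let $Y$ be the closure of $\{x(\tau):\tau\ge\tau_0\}$. On $Y$ we have $\omega\ne z$ and $\Pi_1\ge\gamma_1(\tau_0)>0$. Hence $Y$ is a compact subset of $O$, and $T=\infty$. Step 2 gives $0\le s<\beta^2$ on $Y$, so the derivative of $\Pi_1$ along $V$ has a positive minimum on $Y$. Then $\gamma_1(\tau)\to\infty$, a contradiction.

So $\gamma$ is an escape path. Along some sequence of times we have $\omega\to z$ and $0<s<\beta^2\to0$, whence $z\in K$. Step 2 excludes the points $(1+\varepsilon)z$ from $K$. Therefore $z\in\partial L$ and $\mu(z)=r$.

*Step 5: a tube around a regular escape path.* Let $\gamma(t)=(t,g(t))$ be such a path, and extend $g$ smoothly to $\mathbb R$. By openness, there are $t_0>0$ and a positive continuous function $\delta$ on $[-t_0,\infty)$ such that

$$(t,g(t)+a)\in X\quad\text{and}\quad H\big((t,g(t)+a),(1,g'(t)+b)\big)<0\qquad\text{whenever }\|a\|,\|b\|\le\delta(t).$$

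Choose a smooth function $\vartheta>0$ on $\mathbb R$ with $\vartheta,|\vartheta'|\le\delta$ on $[-t_0,\infty)$. Put $k(t)=1-\exp(-t-t_0)$ and define $G$ on $\mathbb R^m$ by

$$G(t,g(t)+a)=k(t)\vartheta(t)^2-\|a\|^2 .$$

Then $G(0)>0$ and $\{G\ge0\}\subseteq X$. At a zero of $G$, take $b=-\delta a/\vartheta$, so that $\|b\|\le\delta$. The derivative of $G$ along $(1,g'+b)$ is

$$k'\vartheta^2+2k\vartheta(\vartheta'+\delta)>0.$$

From now on we regard $G$ as a function on $S\setminus\{z\}$ by means of $\pi$. It satisfies $G(-z)>0$, and $\beta>0$ on $\{G\ge0\}$. At each zero of $G$, some tangent vector $v$ satisfies $\hat H(\omega,v)<0<\langle\nabla G,v\rangle$.

*Step 6: flattening the tube.* We construct a smooth function $h$ on $S$, with $h(z)=0$ and arbitrarily small $C^2$ norm, such that at every $\omega\ne z$

$$|h|\le\tfrac14,\qquad h\le\tfrac12\beta^2,\qquad 2h+\tfrac34(1-\omega_n^2)>0, \tag{4}$$

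$$\hat H(\omega,v)\le-1\ \text{ and }\ \langle\nabla h,v\rangle>-\tfrac32|h|^{1/2}\quad\text{for some }v\perp\omega. \tag{5}$$

We take $h=\eta^2G$ with $\eta>0$ smooth on $S\setminus\{z\}$. We claim that each $\omega_0\ne z$ has a neighborhood on which (4) and (5) hold as soon as $\eta$ and $\|\nabla\eta\|$ stay below some positive threshold there.

The first inequality in (4) is clear. For the second, either $G(\omega_0)<0$ or $\beta(\omega_0)>0$. For the third, either $\omega_0=-z$ and $G(\omega_0)>0$, or $1-\omega_n^2$ is bounded away from zero near $\omega_0$.

For (5), choose a continuous tangent field $v$ near $\omega_0$ with $\hat H(\omega,v)\le-1$. If $G(\omega_0)=0$, we may also require $\langle\nabla G,v\rangle>0$. Otherwise $|G|$ is bounded away from zero near $\omega_0$. In both cases, a small threshold ensures that

$$\eta\langle\nabla G,v\rangle>-|G|^{1/2},\qquad 2G\langle\nabla\eta,v\rangle\ge-\tfrac12|G|^{1/2}.$$

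Adding these inequalities and multiplying by $\eta$ gives (5). This proves the claim.

Refine these neighborhoods to a locally finite cover of $S\setminus\{z\}$. Put $\eta=\sum_i\varepsilon_i\chi_i$, where $(\chi_i)$ is a locally finite smooth partition of unity on $S\setminus\{z\}$ with compact supports. Each support meets only finitely many members of the cover, so all thresholds are respected if the numbers $\varepsilon_i\in(0,1)$ are small enough. Given $\varepsilon>0$, we may also require

$$\varepsilon_i\sum_j\|\chi_i\chi_jG\|_{C^{i+2}(S)}\le2^{-i}\varepsilon\qquad(i\ge1),$$

where each sum is finite. The series $h=\sum_{i,j}\varepsilon_i\varepsilon_j\chi_i\chi_jG$ then converges on $S$ with all its derivatives. It satisfies $h(z)=0$ and $\|h\|_{C^2}\le\varepsilon$.

*Step 7: proof of assertion 2.* Let $\zeta:\mathbb R\to[0,1]$ be smooth, supported in $(1/4,4)$ and equal to $1$ on $[1/2,2]$. If $\|h\|_{C^2}$ is small, then

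$$\mu(x)=\|x\|^2-\zeta(\|x\|)h(\omega)$$

is smooth and strongly convex. Condition (a) holds with $r=1$.

To check (b), let $\mu(x)=1$. Then $|s|\le1/4$, and hence $s=h(\omega)$. If $\omega=z$, then $x=z$, and (b) holds because $f(z,\cdot)=0$.

Otherwise, (4) gives $2s+\rho>0$ and $s\le\beta^2/2$. Thus $x\ne\pm z$, $\kappa=|h|^{1/2}$, $\lambda=0$, and the first and last terms of (2) vanish. With $v$ as in (5), the vector $d=v-\kappa\omega$ satisfies

$$\Lambda(x,d)\le0,\qquad \langle\nabla\mu(x),d\rangle=-\frac{2\|x\|^2\kappa+\langle\nabla h,v\rangle}{\|x\|}<0 .$$

After adding to $d$ a small multiple of the vector from Step 1, both inequalities are strict. For small $\varepsilon>0$, the point $y=x+\varepsilon d$ then satisfies $\mu(y)<1$ and $f(x,y)<0$. □

### 3.2 From Machines to Paths

**Proposition 2** *From a nondeterministic two-counter machine one can compute a semialgebraic track in $\mathbb R^7$ with the following properties. If there is an escape path, the machine has a recurring run. If the machine has a recurring run, there is a regular escape path.*

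*Proof* A configuration is a vector in $\mathbb Z^3$ listing the state and the two counters. Split each instruction according to its possible successors and to which counters vanish. The machine becomes a list of transitions $j=1,\dots,N$ of the form "if the configuration lies in $\Gamma_j$, one may add $\Delta_j\in\mathbb Z^3$". Here $\Gamma_j$ is a product of open intervals whose finite endpoints lie in $\mathbb Z+\frac12$. Consequently,

$$u^*\in\mathbb Z^3,\ \ \|u-u^*\|<\tfrac12\quad\Longrightarrow\quad(u\in\Gamma_j\iff u^*\in\Gamma_j). \tag{6}$$

Call $j$ *marked* if it starts from state $0$.

We use coordinates $(t,a,c,u,\xi)$ with $u\in\mathbb R^3$. The initial point is $(0,-1,0,0,1)$, and a translation moves it to the origin. The pair $(a,c)$ selects transitions, $u$ stores the configuration, and $\xi$ enforces recurrence.

Put $I_j=(j-\frac14,j+\frac14)$ for $0\le j\le N$, and call $[0,1]\times I_j$ *channel $j$*. The open set $X$ is defined by three conditions:

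- $-2<a<3$, $\ -1<c<N+1$ and $0<\xi<3$;
- if $0\le a\le1$, then $c\in I_0\cup\dots\cup I_N$;
- if $a=0$ and $c\in I_j$ with $j\ge1$, then $u\in\Gamma_j$.

Choose continuous piecewise affine functions $\Delta(c)$ and $\chi(c)\ge0$, with rational coefficients, as follows. On $I_j$ we have $\Delta=\Delta_j$, where $\Delta_0=0$. We have $\chi=1$ on $I_j$ for marked $j$, and $\chi=0$ on the other intervals $I_j$, including $I_0$. Put

$$b(a)=6\big(a(1-a)\big)_+,\qquad\theta(a,c)=\max\big\{-1,\ 1-8\operatorname{dist}\big((a,c),[0,1]\times[\tfrac12,\infty)\big)\big\}.$$

Consider the following inequalities in the velocity $(\dot t,\dot a,\dot c,\dot u,\dot\xi)$:

$$\|\dot u-b(a)\Delta(c)\dot a\|<\frac{\dot t}{4(1+t^2)},\qquad\theta(a,c)\,\dot t<\dot a,\qquad\big(\xi-b(a)\chi(c)-20(1-t)_+\big)\dot t<\dot\xi. \tag{7}$$

Let $H$ be the maximum of the three differences between left and right sides. The inequalities force $\dot t>0$, and they hold for $\dot t=1$, $\dot a=2$, $\dot u=2b(a)\Delta(c)$ and large $\dot\xi$. So $(X,H)$ is a track. For a curve parametrized by $t$ with $u(0)=0$, the first inequality yields

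$$\Big\|u(t)-\int_0^tb(a)\Delta(c)\dot a\,d\tau\Big\|\le\frac{\arctan t}{4}<\frac12. \tag{8}$$

Take an escape path and parametrize it by $t\in[0,T)$. In a channel $j\ge1$ we have $\dot a>1$. Each visit to such a channel therefore starts at $a=0$ and, unless the path stops first, ends at $a=1$. A complete visit contributes $\Delta_j$ to the integral in (8), and the integrand vanishes outside these visits.

Since $\dot a>-1$ everywhere, consecutive visits are more than one time unit apart. If $T$ were finite, there would be finitely many visits and the path would be bounded. Hence $T=\infty$. Marked channels are visited infinitely often, since otherwise $\dot\xi>\xi$ eventually, contrary to $0<\xi<3$.

Let $j_0,j_1,\dots\ge1$ be the successive channels, and put $u^k=\sum_{i<k}\Delta_{j_i}$. At the start of visit $k$ we have $u\in\Gamma_{j_k}$. By (6) and (8), $u^k\in\Gamma_{j_k}$. Thus $(u^k)$ is a recurring run.

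Conversely, let $j_0,j_1,\dots$ be the transitions of a recurring run. Let $(a,c)$ travel clockwise around the rectangles $[-1,2]\times[0,j_k]$ in turn, starting each circuit at $(-1,0)$. Use a smooth parametrization, flat at the corners, with $\dot a>-1$ everywhere and $\dot a>1$ on the part $-\frac14\le a\le\frac54$ of each top side. This defines $(a,c)$ for all $t\ge0$ and gives the second inequality in (7).

By approximating the continuous function $b(a)\Delta(c)\dot a$, choose a smooth $u$ with $u(0)=0$ which satisfies the first inequality. The conditions $u\in\Gamma_{j_k}$ then follow from (6) and (8).

It remains to define $\xi$. Put $J_0=[0,\frac12]$. Choose successive disjoint nondegenerate compact intervals $J_1,J_2,\dots$ in $(1,\infty)$, tending to infinity, on which $b(a)\chi(c)\ge1$. Given numbers $1>p_0>p_1>\dots>0$, there is a smooth nonincreasing function $p$ with $p(0)=1$ such that

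$$p=p_k\text{ between }J_k\text{ and }J_{k+1},\qquad|p'|\le3\text{ on }J_0,\qquad|p'|\le2p_{k-1}/|J_k|\text{ on }J_k\ \ (k\ge1).$$

Put $\xi=e^{2t}p$. If the $p_k$ are small enough, then $0<\xi<3$ everywhere and $e^{2t}|p'|<1$ on every $J_k$ with $k\ge1$. On $J_0$ we have $e^{2t}|p'|\le3e<20(1-t)$. Since $\dot\xi-\xi>e^{2t}p'$, the third inequality in (7) holds. We have obtained a regular escape path. □

### 3.3 Proof of Theorem 2

Propositions 1 and 2 computably assign to each machine a problem in $\mathcal E$ which is coercive exactly when the machine has a recurring run. By (R), both sets in assertion 1 are $\Sigma^1_1$-hard. Membership in $\mathcal E$ is decidable, so assertion 1 follows once coercivity is shown to be $\Sigma^1_1$. For this, the real quantifiers in (a′) and (b′) must be removed.

Let $\mathbb B$ be the closed unit ball. A *code* is an increasing sequence $(P_k)$ of nonempty bounded open rational polytopes such that $P_{k+1}\subseteq P_k+2^{-k}\mathbb B$. It represents the set $L=\bigcup_kP_k$, and the compact sets $Q_k=\operatorname{cl}P_k+2^{1-k}\mathbb B$ decrease to $\operatorname{cl}L$. Every nonempty bounded open convex set has a code.

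For $x\in\operatorname{fix}D$, put $R(x)=\{y\in D(x):\psi(x,y)\le0\}$. Compute a cylindrical algebraic decomposition [4] of $\mathbb R^n\times\mathbb R^n$ adapted to $C\times\mathbb R^n$, to $\operatorname{fix}D\times\mathbb R^n$ and to the graphs of $D$ and $R$. Each cell projects onto a cell of $\mathbb R^n$ by an open map, since cells are built from graphs and bands of continuous functions. Hence $D$ and $R$ are lower semicontinuous on each cell of $\mathbb R^n$ on which they are defined.

Cells are locally closed, so each is the union of a computable sequence of compact semialgebraic sets. We obtain a computable cover of $C$ by compact semialgebraic sets $Z_1,Z_2,\dots$, each contained in a single cell of $C$. The sets

$$\begin{aligned}E_{jk}={}&\{x\in Z_j\cap Q_k:D(x)\cap P_k=\emptyset\}\\&\cup\{x\in\operatorname{fix}D\cap Z_j\cap(Q_k\setminus P_k):R(x)\cap P_k=\emptyset\}\end{aligned}$$

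are compact and decrease with $k$. Their intersection over $k$ consists of the points of $Z_j$ at which (a′) or (b′) fails. Therefore $L$ is a certificate if and only if

$$\forall j\ \exists k:\quad C\cap P_k\ne\emptyset\ \text{ and }\ E_{jk}=\emptyset. \tag{9}$$

By the Tarski–Seidenberg theorem, being a code and satisfying (9) are arithmetical properties. Lemma 1 now proves assertion 1.

Suppose that assertion 2 fails. For each machine with a recurring run, the associated problem has a smooth strongly convex coercivity function, and hence it has a hyperarithmetical coercivity function $\mu$. Proposition 1 gives $r=\mu(z)$, and $z$ is rational. Thus $L_r\cap\mathbb Q^8$ is hyperarithmetical.

From this set one obtains a code for $L_r$ arithmetically: let $P_k$ be the first open rational polytope in $L_r$ which contains $P_{k-1}$ and satisfies $L_r\subseteq P_k+2^{-k}\mathbb B$. So a machine has a recurring run if and only if some hyperarithmetical code satisfies (9) for its problem. By (K) the set of these machines is $\Pi^1_1$, which contradicts (R). □

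**Remark 1** Assertion 1 excludes every arithmetical reformulation of the coercivity condition. For example, no countable hierarchy of computable tests characterizes it, whether one asks that some test succeed, that all succeed, or that infinitely many succeed.

## 4 Particular Cases

### 4.1 The Case of a Level Set without Solutions

In Proposition 1 the level set $\{\mu=r\}$ must contain the solution $z$. The next result shows that some such contact is unavoidable. It assumes lower semicontinuity of $F$ rather than of $\operatorname{co}F$. The two assumptions coincide when $\psi(x,\cdot)$ is quasiconvex.

**Theorem 3** *Let the standing assumptions hold, and let $F$ be lower semicontinuous on $\operatorname{fix}D$. Suppose that $(\mu,r)$ is a coercivity pair and that no solution $x$ satisfies $\mu(x)=r$. Then some convex polynomial with rational coefficients is a coercivity function.*

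*Proof* Let $L$ be the certificate of Lemma 1, and let $x\in\operatorname{fix}D\cap\partial L$. Since $x$ is not a solution, there is $y'\in F(x)$. Take $y$ as in (b′). Either $y\in F(x)$, or the sign preserving property gives $(y,y')\subseteq F(x)$. In both cases $F(x)$ meets $L$.

Let $(P_k)$ be a code for $L$. Write $P_k=\{\max_i|\ell_{ki}|<1\}$ with finitely many rational affine functions $\ell_{ki}$, and put $\mu_k=\sum_i\ell_{ki}^{2m_k}$. Then $\{\mu_k\le1\}\subseteq\operatorname{cl}L$. If the exponents $m_k$ are large enough, each compact subset of $L$ lies in $\{\mu_k<1\}$ for all large $k$. In particular, $C\cap\{\mu_k\le1\}$ is nonempty and bounded for large $k$.

Suppose that (b) fails for $(\mu_k,1)$ at a point $x_k$, for infinitely many $k$. A subsequence converges to some $x\in\operatorname{fix}D\cap\partial L$. Choose an open ball $U$ which meets $F(x)$ and satisfies $\operatorname{cl}U\subseteq L$. For large $k$ in the subsequence, $U$ meets $F(x_k)$ and lies in $\{\mu_k<1\}$, a contradiction.

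The same argument proves (a) for large $k$, with $D$ in place of $F$ and a limit point in $C\cap\operatorname{cl}L$. □

**Remark 2** Under the condition of Konnov and Dyabilkin [12], $(\mu,r)$ is a coercivity pair for all large $r$ (see [7, Sect. 4.1]). For a convex Ky Fan inequality with bounded solution set, Theorem 3 then gives a polynomial coercivity function. Hence the problems in Theorem 2(2) and in Theorem 4 below satisfy the condition of [7] but not that of [12].

### 4.2 The Case $n\le2$

For $n=1$ a certificate is an interval, so $\mu$ can always be taken quadratic. In the plane even analytic functions do not suffice.

**Theorem 4** *Consider the variational inequality given by $C=[0,1]\times[-2,\infty)$, $\varphi\equiv0$ and $f(x,y)=\langle A(x),y-x\rangle$, where*

$$A(x)=-\big(2x_1^3+|x_2+x_1^2|,\ x_1^2\big).$$

*Its only solution is the origin. It has a smooth convex coercivity function, but none which is semialgebraic or is real-analytic near the origin.*

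*Proof* We have $A(0)=0$. If $x_1>0$, then $f(x,x+(0,1))<0$. If $x_1=0\ne x_2$, then $f(x,x+(1,0))<0$. So the origin is the only solution.

Put $E(t)=e^{-2/t}$ for $t>0$ and $E(t)=0$ for $t\le0$. For $t>0$ we have $E''(t)=4(1-t)t^{-4}E(t)>-1$. Thus

$$\mu(x)=x_2+x_1^2+E(x_1)$$

is smooth and convex, and it satisfies (a) with $r=0$. Condition (b) is trivial at the origin. At any other $x\in C$ with $\mu(x)=0$ we have $x_1>0$ and $x_2>-2$. The feasible direction $d=(-1,\,2x_1+E(x_1)/x_1^2)$ satisfies

$$\langle A(x),d\rangle=0,\qquad\langle\nabla\mu(x),d\rangle=-E(x_1)/x_1^2<0,$$

so (b) holds there too.

Now let $(\mu,r)$ be any coercivity pair, and let $L$ be the certificate of Lemma 1. The compact convex set $K=C\cap\operatorname{cl}L$ has interior points and contains the origin. It therefore projects onto an interval $[0,b]$ with $b>0$. The function $u(t)=\max\{x_2:(t,x_2)\in K\}$ is concave and continuous on $[0,b]$, and its graph lies in $C\cap\partial L$. For $0<t\le b$, put

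$$\sigma(t)=u(t)+t^2,\qquad m(t)=-2t-|\sigma(t)|/t^2 .$$

At $x=(t,u(t))$ we have

$$f(x,y)=t^2\big(u(t)+m(t)(y_1-t)-y_2\big).$$

Every $y\in C\cap L$ satisfies $y_2<u(y_1)$. So, by (b′), $m(t)$ is not a supergradient of $u$ on $[0,b]$ at $t$.

Let $M$ be a primitive of $m$. By concavity of $u$, the function $u-M$ has no local maximum relative to $(0,b]$. Its maximum over any interval $[t,b]$ is therefore attained only at $t$, so it is strictly decreasing. It follows that $\sigma$ is strictly decreasing and that

$$\sigma'(t)\le-|\sigma(t)|/t^2\quad\text{almost everywhere.}$$

Since $\sigma$ is locally Lipschitz on $(0,b)$, both $\sigma(t)e^{-1/t}$ and $\sigma(t)e^{1/t}$ are nonincreasing. The first tends to $0$ as $t\downarrow0$, so $\sigma\le0$, and strict monotonicity gives $\sigma<0$. The second then yields

$$0<|\sigma(t)|\le|\sigma(b)|\,e^{1/b}\,e^{-1/t}\qquad(0<t\le b). \tag{10}$$

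No nonzero analytic germ $g$ at the origin can vanish along the graph of $u$. Indeed, in the coordinates $t=x_1$ and $s=x_2+x_1^2$, write $g=s^k\big(g_0(t)+O(s)\big)$ with $g_0$ analytic and nonzero. Substituting $s=\sigma(t)$ and using (10) gives $g_0(t)=O(e^{-1/t})$, which is impossible.

If $\mu$ were analytic near the origin, $\mu-r$ would be such a germ; it is nonzero because $0\in\operatorname{cl}L$. If $\mu$ were semialgebraic, even with arbitrary real coefficients, some nonzero polynomial would vanish on $\partial L$. Both cases are excluded. □

### 4.3 The Pseudomonotone Case

Let $\varphi\equiv0$, and suppose that $f(x,y)\ge0$ implies $f(y,x)\le0$. If $x^*$ is a solution, every open ball around $x^*$ is a certificate, with $y=x^*$ in (b′). Under the standing assumptions, coercivity is then equivalent to solvability, and it is decidable for semialgebraic data. The complexity found in Theorem 2 thus depends on the absence of monotonicity.

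## 5 Conclusions and Further Developments

For convex Ky Fan inequalities, the coercivity function of [7] can be taken polynomial whenever its level set avoids the solutions. Without that restriction, requiring it to be analytic weakens the theorem in dimension two, and requiring it to be hyperarithmetical weakens the theorem in dimension eight. The semialgebraic problems which satisfy the coercivity condition form a $\Sigma^1_1$-complete set.

Dimension two is optimal in Theorem 4. We do not claim that dimension eight is optimal in Theorem 2. The bifunction used there is nonsmooth, and we do not know whether $\Sigma^1_1$-hardness persists for polynomial bifunctions or for single-valued variational inequalities.
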